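# Discretizing the continuous knapsack problem with convex utilities: Tight bounds and an application

Claude

*Autonomous unpublished manuscript*

*Keywords:* Knapsack, Discretization, Query complexity, Subsidies

**Abstract.** We ask how many allocation levels must be fixed, before the utilities are known, to approximate a continuous knapsack problem with $n$ nonnegative, nondecreasing convex utilities. Two levels per item give a ratio of $1/2$. We show that exceeding this ratio by any constant takes $\Omega(n^2)$ levels in total. For $\epsilon\le1/100$ and $n\ge4\log_2(1/\epsilon)$, a ratio of $1-\epsilon$ takes $\Theta(n^2/\epsilon)$ levels in the worst case, and with $m$ packing constraints it takes $mn^2/\epsilon$ up to a factor $O(\log^2n)$. The lower bounds hold for every randomized algorithm that evaluates the utilities in one round. We also show that the partial enumeration algorithm of Levi, Perakis and Romero has worst-case ratio $1/2$, rather than the published $1-e^{-1}$, and we apply the results to subsidy allocation.

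## 1. Introduction

We consider the problem (CKP) of dividing a capacity $B$ among $n$ items with upper bounds and convex utilities. Levi, Perakis and Romero [6] use it to model subsidies to competing firms; see [10] for a recent application elsewhere. They give a simple $1/2$-approximation algorithm, and state a guarantee of $1-e^{-1}$ for a second algorithm based on partial enumeration. Fully polynomial time approximation schemes are known for general nonlinear knapsack problems [5] and for knapsack problems with penalized fractional items [8]. The analysis of the $1/2$-approximation needs each utility only at zero and at its upper bound. A planner can therefore announce the possible subsidy levels, collect one response from each firm, and decide. We determine how far this one-round approach can be improved.

The closest earlier work is by Magnanti and Stratila [7]. They discretize separable concave minimization problems on geometric grids whose size grows with the bit length of the constraints. Their lower bound concerns the pointwise approximation of one function. For (CKP), such grids give $O(n\epsilon^{-1}\log B)$ levels, see Remark 3. For arbitrary nondecreasing utilities, Dobzinski and Nisan [3] show that a fixed range of allocations needs size $\Omega(B)$ to beat $1/2$, even with two bidders. We know of no earlier bounds for (CKP) that are tight, or that are polynomial in $n$ and $1/\epsilon$ alone.

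We make three contributions.

1. We show that partial enumeration of any fixed depth has worst-case ratio exactly $1/2$. Seven items suffice to contradict Theorem 2 of [6].
2. We show that a one-round algorithm needs $\Omega(n^2)$ evaluations to beat $1/2$ by a constant, even if the upper bounds are almost equal. A ratio of $1-\epsilon$ needs $\Theta(n\min\{n,\log B\}/\epsilon)$ evaluations, provided that $\epsilon\le1/100$ and that the minimum is at least $4\log_2(1/\epsilon)$. In particular, $O(n/\epsilon)$ levels per item suffice however large the data are.
3. We extend the $\Theta(n^2/\epsilon)$ bound to $m$ packing constraints, where it becomes $mn^2/\epsilon$ up to a factor $O(\log^2n)$.

These bounds count evaluations, not running time, and rest on no complexity assumption.

## 2. Problem formulation

There are $n\ge2$ items. The capacity $B$ and the upper bounds $u_i$ are integers with $1\le u_i\le B$. Each utility $f_i:[0,u_i]\to[0,\infty)$ is continuous, convex and nondecreasing. The problem is

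$$\text{(CKP)}\qquad \max\ F(\mathbf x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i\le B,\quad 0\le x_i\le u_i\ \ \forall i .$$

Let $V$ be the optimal value. We call $u_i-x_i$ the *deficit* of item $i$, and we call the item *fractional* if $0<x_i<u_i$. Some extreme point is optimal. It has at most one fractional item, and if it has one then it fills the knapsack. We write $u(S)=\sum_{i\in S}u_i$ and $y_+=\max\{y,0\}$. Logarithms are in base 2.

A *menu* consists of finite sets of levels $M_i\subseteq[0,u_i]$ that depend only on the constraints. Its size is $\sum_i|M_i|$. It has *guarantee* $\rho$ if, for all utilities, some feasible $\mathbf x\in\prod_iM_i$ has $F(\mathbf x)\ge\rho V$.

A *one-round algorithm* chooses a menu, possibly at random, and learns $f_i$ on $M_i$ for every $i$. It then outputs any feasible solution, which need not lie in the menu. Its computation is unrestricted. It *uses $q$ evaluations* if the expected size of its menu is always at most $q$. It has guarantee $\rho$ if its expected objective value is always at least $\rho V$. A menu yields a deterministic one-round algorithm with the same guarantee, so we prove upper bounds for menus and lower bounds for algorithms.

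**Remark 1.** When proving a guarantee for a menu, we may assume that $f_i(0)=0$ for all $i$. Subtracting these constants preserves the additive loss of every solution and does not increase $V$.

**Remark 2.** The menu $M_i=\{0,u_i\}$ has guarantee $1/2$, by the argument of [6, Theorem 1]. The *greedy rule* fills the items in decreasing order of their rates $(f_i(u_i)-f_i(0))/u_i$. Suppose that it fills the set $S$, and that $\hat\imath$ is the first item that does not fit. With $f_i(0)=0$, replacing each utility by its chord gives

$$V\le\sum_{i\in S}f_i(u_i)+f_{\hat\imath}(u_{\hat\imath}).\tag{1}$$

Each of the two terms is the value of a solution in the menu.

**Remark 3.** Let $j$ be fractional with deficit $d$, and let $G=f_j(u_j)-f_j(x_j)$, so that $G\le V$. By convexity, increasing the deficit by at most $\delta d$ loses at most $\delta G$. At an extreme point, $d$ is an integer between $1$ and $B$. Hence the level $0$, together with the deficits $0,1,1+\epsilon,(1+\epsilon)^2,\dots$, gives guarantee $1-\epsilon$ with $O(1+\epsilon^{-1}\log B)$ levels per item.

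We first examine the improvement proposed in [6]. *Partial enumeration of depth $k$* tries every sequence of $k$ distinct items, and gives each of them in turn as much as possible. It applies the greedy rule to the remaining items and capacity, and returns the best solution found. Algorithm 3 of [6] is the case $k=3$.

**Proposition 1.** *For $k\ge1$ and $n\ge k+2$, the worst-case ratio of partial enumeration of depth $k$ on $n$ items lies between $1/2$ and $(n-2)/(2n-k-3)$.*

**Proof.** One sequence reproduces the greedy solution, and another starts with item $\hat\imath$. Hence Eq. (1) gives the ratio $1/2$.

For the upper bound, let $H\ge n$ be an integer and $B=nH^2$. Set

$$\begin{aligned}
&u_i=1, && f_i(x)=x\quad(i\le n-2),\\
&u_{n-1}=H, && f_{n-1}(x)=x/H^2,\\
&u_n=B, && f_n(x)=(n-k-1)(x-B+H)_+/H .
\end{aligned}$$

Filling the first $n-2$ items and giving the rest to item $n$ shows that

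$$V\ge n-2+(n-k-1)\left(1-\frac{n-2}{H}\right).$$

If the sequence contains item $n$, then that item takes all the remaining capacity. At most $k-1$ other items receive anything, so the value is at most $(k-1)+(n-k-1)=n-2$.

Otherwise, the greedy rule treats item $n$ last, because its rate is less than $1/H^2$. All the other items are filled, so $x_n\le B-H$ and the value is $n-2+1/H$. Letting $H\to\infty$ proves the bound. □

For $k=3$ and $n=7$ the bound is $5/8<1-e^{-1}$. Lowering the upper bounds to the remaining capacity before the greedy step does not help, since it can only lower the rate of item $n$. The last step of the proof in [6] bounds the utility of the item where the greedy rule stops by a third of the utility of the enumerated items. This is valid for items that the optimal solution fills, but the stopping item need not be one of them.

### 2.1. *A lower bound for one-round algorithms*

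The example shows that the exact level of the fractional item can decide half of the optimal value. We now hide both this item and its level. The following lemma is an averaging argument in the manner of Yao [11].

**Lemma 1.** *Fix the constraints, a set of $C$ items called candidates, and a finite set $\mathcal T$ of targets. Suppose that every feasible solution is said to fund at most one candidate, by a rule independent of the utilities. For each $\tau\in\mathcal T$ and each candidate $j$, let $I(\tau)$ and $I(\tau,j)$ be instances that differ only in the values of $f_j$ at deficits in a window $N_\tau$. Suppose that the windows are pairwise disjoint. Run a one-round algorithm that uses $q$ evaluations on $I(\tau,j)$, for a uniformly random pair $(\tau,j)$. Then it funds $j$ with probability*

$$\pi\le\frac1C+\frac q{C|\mathcal T|}.$$

*If, on every $I(\tau,j)$, solutions that do not fund $j$ have ratio at most $\rho_0\le1$, then the guarantee of the algorithm is at most $\rho_0+(1-\rho_0)\pi$.*

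**Proof.** Fix the random choices of the algorithm. Its menu is then the same on all the instances. Each level distinguishes $I(\tau,j)$ from $I(\tau)$ for at most one pair $(\tau,j)$. For every undistinguished pair, the output equals the output on $I(\tau)$, which funds at most one candidate. The number of successful pairs is therefore at most the size of the menu plus $|\mathcal T|$. Taking expectations proves both statements. □

For $K>1$ and $d>0$, define

$$\varphi_d(t)=\left(1-\frac td\right)_+,\qquad\varphi^*_d(t)=\max\left\{\varphi_d(t),\frac{Kd-t}{(K+1)d}\right\}.$$

The second function replaces the first by its chord on $[d/K,Kd]$, and the two agree elsewhere. Both are convex and nonincreasing, lie in $[0,1]$ for $t\ge0$, and vanish for $t\ge Kd$. At $t=d$ their values are $0$ and $\theta=(K-1)/(K+1)$.

**Theorem 1.** *Consider a one-round algorithm for $n$ items that uses $q$ evaluations and has guarantee $\rho$.*

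*(a) We have $\rho\le\frac12+\frac1n+\frac{3q}{n^2}$. For every $\eta>0$, this holds even if the algorithm only handles instances with $\max_iu_i\le(1+\eta)\min_iu_i$.*

*(b) Suppose that $\rho=1-\epsilon$ with $0<\epsilon\le1/100$, and that the algorithm handles all instances with $B\le\bar B$. If $\Lambda=\min\{n,\log\bar B\}\ge4\log(1/\epsilon)$, then $q=\Omega(n\Lambda/\epsilon)$.*

**Proof.** Both parts use the same construction. Take positive integers $w_1,\dots,w_p$ and an integer $L\ge0$, and let $U=L+\lceil2K\rceil\sum_iw_i$. There are $p$ *ordinary* items with upper bounds $L+w_i$, and $C=n-p$ candidates with upper bound $U$. The capacity is $B=U+L$. A candidate is funded if it receives more than $B/2$.

Each target is a number $d=w(S_d)$ with $S_d\subseteq\{1,\dots,p\}$, and its window is $[d/K,Kd]$. We will have either $L=0$ or $|S_d|=1$. In $I(d)$, the items of $S_d$ have utility $(x-L)_+/d$, the other ordinary items have utility zero, and every candidate has utility $\varphi_d(U-x)$. In $I(d,j)$, candidate $j$ has utility $\varphi_d^*(U-x)$ instead.

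Filling $S_d$ uses capacity $L+d$ and leaves $U-d$ for candidate $j$. Hence $V\ge1+\theta$ on $I(d,j)$.

Now consider a solution that does not fund $j$. Unfunded candidates have deficit at least $(U-L)/2\ge Kd$, so their utility is zero. Let $\sigma\in[0,1]$ be the total utility of the ordinary items. If $\sigma>0$, they use at least $L+\sigma d$ units. In all cases, then, a funded candidate has deficit at least $\sigma d$ and utility at most $1-\sigma$. Therefore $F\le1$, and Lemma 1 applies with

$$\rho_0=\frac1{1+\theta}=\frac{K+1}{2K}.$$

For (a), let $p=\lfloor n/2\rfloor$, let $K\ge2$ be an integer, and let $w_i=K^{3i}$. The targets are $w_1,\dots,w_p$, and their windows are disjoint. For large $L$, all upper bounds are within a factor $1+\eta$. It follows that

$$\rho\le\rho_0+\frac\pi2\le\frac12+\frac1{2K}+\frac1n+\frac{3q}{n^2}.$$

The first inequality uses $\rho_0\ge1/2$. The second uses $C\ge n/2$ and $Cp=\lfloor n^2/4\rfloor\ge n^2/6$. Now let $K\to\infty$.

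For (b), let $p=\lfloor\Lambda/2\rfloor$, $K=1+20\epsilon$, $L=0$ and $w_i=2^{i-1}$. Then $B<2^{p+2}\le\bar B$. The targets are

$$d_t=\lceil2^{p/2}K^{3t}\rceil,\qquad0\le t<\left\lfloor\frac p{6\log K}\right\rfloor.\tag{2}$$

Since $2^{p/2}\ge1/(K-1)$, rounding up increases each number by a factor less than $K$. Hence $d_{t+1}>K^2d_t$, so the windows are disjoint. Also $d_t<2^p$, so every target is a subset sum. Since $\log K\le30\epsilon$, there are $\Omega(p/\epsilon)$ targets.

Here $1-\rho_0=10\epsilon/K\ge4\epsilon$. A guarantee of $1-\epsilon$ therefore requires $\pi\ge3/4$. Since $C\ge2$, Lemma 1 gives $q\ge C|\mathcal T|/4=\Omega(n\Lambda/\epsilon)$. □

Part (a) contrasts with the case of equal upper bounds $u$, where the levels $0$, $u$ and $B\bmod u$ contain an optimal solution [6, Lemma 1]. Part (b) needs some condition relating $n$ and $\epsilon$, because a menu of size $O(n2^n)$ contains every extreme point.

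### 2.2. *A matching menu*

We now remove the dependence on $B$ from Remark 3. An *octave* is an interval $[2^{a-1},2^a)$ with $a\in\mathbb Z$.

A lemma of Goemans states that a sequence of positive subset sums of $N$ real numbers, each at least twice the previous one, has length $O(N\log N)$; see [9] and [2, Lemma 3.5]. It gives $O(n\log n/\epsilon)$ levels per item, and its logarithm cannot be removed [4]. We avoid this logarithm by showing that a deficit whose magnitude depends on many items needs little precision.

We use the following variant of Goemans' lemma. For $\mathbf w\in\mathbb R^N$ and an integer $k\ge2$, let $E_k(\mathbf w)$ be the union of the intervals $[s/k,ks]$ over all positive sums $s$ of at most $k$ entries of $\mathbf w$.

**Lemma 2.** *The set $E_k(\mathbf w)$ meets at most $35N\log k$ octaves.*

**Proof.** Let $s_1$ be the smallest positive sum, and let $s_{i+1}$ be the smallest sum that is at least $ks_i$. Suppose that the process ends at $s_r$. The intervals $[s_i/k,k^2s_i]$ cover $E_k(\mathbf w)$, and each meets at most $3\log k+2\le5\log k$ octaves. It remains to show that $\nu=r/N$ is less than $7$.

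The $k^r$ numbers $\sum_i\alpha_is_i$ with $\alpha_i\in\{0,\dots,k-1\}$ are distinct, since $(k-1)\sum_{i'<i}s_{i'}<s_i$. Each equals $\mathbf z\cdot\mathbf w$ for a nonnegative integer vector $\mathbf z$ whose entries sum to at most $k^2r$. Hence

$$k^r\le\binom{k^2r+N}N\le\bigl(e(1+k^2\nu)\bigr)^N .$$

This gives $k^{\nu-2}\le e(\nu+1/4)$, which is false for $\nu\ge7$. □

**Theorem 2.** *For all upper bounds, every capacity and every $0<\epsilon<1$, there is a set $D$ of $O(n/\epsilon)$ deficits such that the menu*

$$M_i=\{0\}\cup\{u_i-d:\ d\in D,\ d\le u_i\}$$

*has guarantee $1-\epsilon$.*

**Proof.** Sort the items so that $u_1\le\dots\le u_n$. Let $v_i=u_1+\dots+u_i$ and $v_0=0$, and set

$$\mathbf w=(u_1,\dots,u_n,v_1,\dots,v_n,-B).$$

For every power of two $k$ with $8\le k<12/\epsilon$, divide each octave that meets $E_k(\mathbf w)$ into $h_k=\lceil12/(\epsilon k)\rceil$ equal cells. Let $D$ consist of $0$ and the endpoints of all these cells. Then

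$$|D|\le1+\sum_{k=8,16,\dots}35(2n+1)\log k\cdot\frac{36}{\epsilon k}=O(n/\epsilon).$$

The inequality follows from Lemma 2 and $h_k+1\le36/(\epsilon k)$. The equality holds because $\sum_k(\log k)/k$ converges over the powers of two.

Let $\mathbf x$ be an optimal extreme point. If it has no fractional item, it lies in the menu. Otherwise, let $j$ be the fractional item and let $S$ be the set of items at their upper bounds. Put

$$d=u_j-x_j=u(S)+u_j-B,\qquad G=f_j(u_j)-f_j(x_j).$$

Let $\kappa$ be the largest number of disjoint subsets $S'\subseteq S$ with $u(S')\ge d$. Since $u_j\le B$, we have $\kappa\ge1$. One of these subsets has utility at most $V/\kappa$. Emptying it and filling item $j$ gives a feasible solution $\mathbf x'$ in the menu, with

$$V\ge F(\mathbf x')\ge V-V/\kappa+G .$$

If $\kappa\ge1/\epsilon$, then $\mathbf x'$ proves the guarantee. Suppose that $\kappa<1/\epsilon$. The same inequalities give $G\le V/\kappa$. Let $k$ be the power of two with $6\kappa\le k<12\kappa$, so that $8\le k<12/\epsilon$. We claim that $d\in E_k(\mathbf w)$.

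Let $T=\{i\in S:u_i\ge d\}$ and $R=S\setminus T$. Clearly $|T|\le\kappa$. The items of $R$ can be split into groups with total upper bound in $[d,2d)$, and a remainder with total less than $d$. There are at most $\kappa$ groups, so $u(R)<3\kappa d$. We distinguish two cases.

- If $u(R)\le d/2$, then $u(T)+u_j-B=d-u(R)$ lies in $[d/2,d]$. This number is a sum of at most $\kappa+2\le k$ entries of $\mathbf w$.
- If $u(R)>d/2$, let $i$ be the smallest index with $v_i\ge u(R)$. Since $v_{i-1}<u(R)$, the set $R$ contains an item of index at least $i$, so $u_i\le u(R)$. Hence $d/2<v_i<2u(R)<kd$, and $v_i$ is an entry of $\mathbf w$.

This proves the claim. Consequently, some $d'\in D$ satisfies $d\le d'\le(1+1/h_k)d$. Lowering $x_j$ to $(u_j-d')_+$ gives a feasible solution in the menu. By Remark 3, it loses at most

$$\frac G{h_k}\le\frac V\kappa\cdot\frac{\epsilon k}{12}\le\epsilon V.\qquad\square$$

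The set $D$ can be found by enumerating the sums of fewer than $12/\epsilon$ entries of $\mathbf w$. This takes polynomial time for fixed $\epsilon$. Remark 3 and Theorems 1(b) and 2 give the following result.

**Corollary 1.** *Let $0<\epsilon\le1/100$ and $\min\{n,\log\bar B\}\ge4\log(1/\epsilon)$. In the worst case over instances with $n$ items and $B\le\bar B$, the smallest menu with guarantee $1-\epsilon$ has size*

$$\Theta\left(\frac{n\min\{n,\log\bar B\}}{\epsilon}\right).$$

*The same formula gives the number of evaluations needed by deterministic and by randomized one-round algorithms.*

The restriction to one round matters. Standard profit scaling uses $O(n/\epsilon)$ evaluations in two rounds. The first round learns the endpoint values, and hence some $V'\in[V/2,V]$, after the normalization of Remark 1. For each $j$ and each multiple $v\le2V'$ of $\epsilon V'$, take a set $S\not\ni j$ with least $u(S)$ among the sets of utility at least $v$. If it exists and fits, the second round evaluates $f_j$ at $\min\{u_j,B-u(S)\}$. The best resulting solution loses at most $\epsilon V'$.

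### 2.3. *Several knapsack constraints*

Rescale the upper bounds to $1$, and consider

$$(\text{CKP}_m)\qquad\max\ F(\mathbf x)\quad\text{s.t.}\quad\sum_{j=1}^na_{lj}x_j\le b_l\ \ (l=1,\dots,m),\quad\mathbf x\in[0,1]^n .$$

We assume that $0\le a_{lj}\le b_l$. This is the analogue of $u_j\le B$, and says that every unit vector $\mathbf e_j$ is feasible. Many items can now be fractional at once, and their deficits solve a linear system. Nevertheless, the size of the menu grows only linearly with $m$.

**Theorem 3.** *Let $m\ge1$.*

*(a) For $0<\epsilon<1$, every system of constraints of $(\mathrm{CKP}_m)$ has a menu with guarantee $1-\epsilon$ and $O(mn\log^2n/\epsilon)$ levels per item.*

*(b) For $0<\epsilon\le1/100$ and $n\ge4\log(1/\epsilon)$, every one-round algorithm for $(\mathrm{CKP}_m)$ with guarantee $1-\epsilon$ uses $\Omega(mn^2/\epsilon)$ evaluations.*

**Proof of (a).** For a set $Z$ of items, let $r_l(Z)=\sum_{i\in Z}a_{li}-b_l$. Define

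$$E_{lj}=E_{n^2}\bigl((a_{l1},\dots,a_{ln},-b_l)/a_{lj}\bigr)$$

if $a_{lj}>0$, and $E_{lj}=\emptyset$ otherwise. For an octave $Q$, let $c_j(Q)$ be the number of rows $l$ for which $E_{lj}$ meets $Q$. Lemma 2 gives $\sum_Qc_j(Q)=O(mn\log n)$.

Fix $0<\delta<1$. Offer item $j$ the following deficits:

- the endpoints of a partition of $[0,1]$ into $\lceil n/\delta\rceil$ equal cells;
- for each octave $Q=[2^{a-1},2^a)$ with $2^a\le1/2$ and $c_j(Q)\ge1$, the endpoints of a partition of $[0,2^a]$ into $\lceil c_j(Q)/\delta\rceil$ equal cells.

This gives $O(mn\log n/\delta)$ levels per item.

Let $\mathbf x$ be optimal, let $d_j=1-x_j$, and let $J$ be the set of fractional items. For $j\in J$, let $\gamma_j\ge0$ be a subgradient of $f_j$ at $x_j$. Then $\gamma_jd_j\le f_j(1)\le V$. Round each $d_j$ up to the next offered deficit $d_j+\Delta_j$. The resulting solution is feasible and loses at most $\sum_{j\in J}\gamma_j\Delta_j$.

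Items with $d_j\ge1/2$ have $\gamma_j\le2V$ and $\Delta_j\le\delta/n$, so together they lose at most $2\delta V$. Let $W=\{j\in J:d_j<1/2\}$. Say that row $l$ is *near* $j\in W$ if $E_{lj}$ meets the octave containing $d_j$, and let $c_j$ be the number of rows near $j$. If row $l$ is not near $j$, then for every $Z$ with $r_l(Z)>0$,

$$a_{lj}d_j\le2r_l(Z)\quad\Longrightarrow\quad a_{lj}d_j<r_l(Z)/n^2.\tag{3}$$

*Items with $c_j=0$.* By convexity and optimality, $\mathbf x$ maximizes $\sum_{j\in J}\gamma_jz_j$ over the feasible $\mathbf z$ that agree with $\mathbf x$ outside $J$. Linear programming duality gives multipliers $y_l\ge0$, supported on tight rows, with $\gamma_j=\sum_ly_la_{lj}$ for $j\in J$. Let $Z$ be the support of $\mathbf x$. A tight row satisfies $r_l(Z)=\sum_{j\in J}a_{lj}d_j$, so

$$\sum_ly_lr_l(Z)=\sum_{j\in J}\gamma_jd_j\le nV .$$

Suppose that $c_j=0$, that row $l$ is tight, and that $a_{lj}>0$. Put $t=r_l(Z)/(n^2a_{lj})$. Then $t\in E_{lj}$, and $d_j<t$ by Eq. (3). If $t<1/2$, the partition for the octave containing $t$ gives $\Delta_j\le2\delta t$. If $t\ge1/2$, the partition of $[0,1]$ gives the same bound. Thus $a_{lj}\Delta_j\le2\delta r_l(Z)/n^2$, and these items lose at most

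$$\sum_ly_l\cdot n\cdot\frac{2\delta r_l(Z)}{n^2}\le2\delta V .$$

*Items with $c_j\ge1$.* Here $\Delta_j\le2\delta d_j/c_j$. For $c\ge1$, let $W_c=\{j\in W:c_j\le c\}$. We claim that

$$\sum_{j\in W_c}\gamma_jd_j\le32cV.\tag{4}$$

We prove this by sampling and alteration, a technique familiar from packing integer programs [1]. For $R\subseteq W_c$, let $\mathbf z^R$ have coordinates $1-d_j/2$ on $R$ and zero elsewhere. Include each item of $W_c$ in $R$ independently with probability $1/(8c)$, and condition on $j\in R$. Since $(\mathbf x+\mathbf e_j)/2$ is feasible, every row satisfies

$$b_l-a_{lj}(1-d_j/2)\ge\frac12\sum_{i\ne j}a_{li}x_i\ge\frac14\sum_{i\in W_c\setminus\{j\}}a_{li}.$$

By Markov's inequality, $\mathbf z^R$ violates any given row with conditional probability at most $1/(2c)$. Let $Y$ consist of those $j\in R$ for which $\mathbf z^R$ violates no row near $j$. By the union bound, each $j\in W_c$ belongs to $Y$ with probability at least $1/(16c)$.

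The point $\mathbf z^Y$ is always feasible. Indeed, suppose that it violates row $l$. Writing $r=r_l(W_c)$, this means that

$$r>\frac12\sum_{j\in Y}a_{lj}d_j+\sum_{j\in W_c\setminus Y}a_{lj}.\tag{5}$$

The point $\mathbf z^R$ also violates row $l$, so this row is near no item of $Y$. Eqs. (3) and (5) then give $\sum_{j\in Y}a_{lj}d_j\le r/n\le r/2$. On the other hand, feasibility of $\mathbf x$ gives $\sum_{j\in W_c}a_{lj}d_j\ge r$. Hence $\sum_{j\in W_c\setminus Y}a_{lj}d_j\ge r/2$. Since every $d_j$ here is less than $1/2$, we obtain $\sum_{j\in W_c\setminus Y}a_{lj}\ge r$, which contradicts Eq. (5).

It follows that

$$V\ge\mathbb E\,F(\mathbf z^Y)\ge\frac1{16c}\sum_{j\in W_c}f_j(1-d_j/2)\ge\frac1{32c}\sum_{j\in W_c}\gamma_jd_j .$$

The last inequality is the subgradient inequality. This proves Eq. (4).

For each $c=1,2,4,\dots,2^{\lceil\log n\rceil}$, the items with $c/2<c_j\le c$ therefore lose at most $128\delta V$. The items with $c_j>n$ lose at most $2\delta V$. The total loss is $O(\delta V\log n)$, so we may take $\delta=\Theta(\epsilon/\log n)$. □

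**Proof of (b).** Let $p=\lfloor n/2\rfloor$, $K=1+20\epsilon$, $w_i=2^{i-1}$ and $H=2^{p+2}$. Use $p$ ordinary items, one additional item numbered $0$, and $C=n-p-1$ candidates. Set $\lambda_l=H^l$ for all $l$, $\beta_l=H^{m-l}$ for $l<m$, and $\beta_m=0$. Row $l$ is

$$\lambda_l\sum_{j\text{ candidate}}x_j+\beta_lx_0+\sum_{i=1}^pw_ix_i\le\lambda_l+\beta_l .$$

A candidate is funded if $x_j>1/2$. Row $m$ allows at most one funded candidate.

The targets are the pairs $(l,d)$, where $l$ is a row and $d=w(S_d)$ is one of the numbers in Eq. (2). In $I(l,d)$, the utilities are $w_ix/d$ for $i\in S_d$, zero for the other ordinary items, $\varphi_d(\beta_l(1-x))$ for item $0$, and $\varphi_d(\lambda_l(1-x))$ for the candidates. In $I(l,d,j)$, candidate $j$ uses $\varphi_d^*$ instead. The windows are $[d/(K\lambda_l),Kd/\lambda_l]$. They are disjoint because $H>K^22^p$. They also lie below $1/2$, so unfunded candidates have utility zero.

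On $I(l,d,j)$, fill $S_d$ and set $x_j=1-d/\lambda_l$. Set $x_0=1-d/\beta_{l-1}$ if $l>1$, and $x_0=1$ otherwise, and give nothing to the other items. The deficit of $j$ satisfies rows $l,\dots,m$, and the deficit of item $0$ satisfies the earlier rows. Hence

$$V\ge1+\theta+(1-1/H)\ge2+8.5\epsilon,$$

where we used $\theta\ge9\epsilon$ and $1/H\le\epsilon/2$.

Now consider a solution that does not fund $j$, and let $\sigma\le1$ be the utility of the ordinary items. If item $0$ has utility zero, or if all the candidates do, then $F\le2$. Otherwise some $j'\ne j$ is funded, and

$$F=\sigma+2-\frac{\lambda_l(1-x_{j'})+\beta_l(1-x_0)}d\le2,$$

where the inequality follows from row $l$.

Lemma 1 thus applies with $\rho_0=2/(2+8.5\epsilon)\le1-4\epsilon$ and $|\mathcal T|=\Omega(mn/\epsilon)$. As before, $\pi\ge3/4$ and $q\ge C|\mathcal T|/4=\Omega(mn^2/\epsilon)$. □

We leave open whether the factor $\log^2n$ in part (a) can be removed.

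## 3. Application: announcing subsidy levels before costs are known

In the Cournot model of [6], inverse demand is $\alpha-Q/\mu$, where $Q$ is total output. A subsidy $x_i$ gives firm $i$ a marginal cost with slope $\bar g_i(x_i)>0$. The planner minimizes the equilibrium price

$$P(\mathbf x)=\frac{\alpha\mu}{\mu+F(\mathbf x)},\qquad f_i(x_i)=\frac1{\bar g_i(x_i)+1/\mu},$$

subject to the constraints of (CKP). We take this formulation as given. On the range $[0,u_i]$ of admissible subsidies, we assume that $\bar g_i$ is continuous, positive and decreasing, and that $f_i$ is convex. Let $P^*$ be the minimum price.

Suppose that the planner must announce the subsidy levels first, and then learns each firm's cost at those levels. The $1/2$-approximation gives a price of at most $2P^*$ [6]. The model also forces $f_i<\mu$, and this moves the threshold to $3/2$.

**Theorem 4.** *In this model, the following statements hold.*

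*(a) The menu $\{0,u_i\}$ contains an allocation with price at most $\frac32P^*$.*

*(b) If a one-round algorithm for $n$ firms uses $q$ evaluations and always has expected price at most $\phi P^*$, then $\phi\ge\frac32-\frac1n-\frac{3q}{n^2}$. This holds even for smooth costs and almost equal upper bounds.*

*(c) For $0<\epsilon<1$, there is a menu with $O(n/\epsilon)$ levels per firm that always contains an allocation with price at most $P^*/(1-\epsilon)$.*

**Proof.** For (a), let $A$ be the largest value of $F(\mathbf x)-F(\mathbf 0)$ over feasible solutions in the menu. Eq. (1) and $f_{\hat\imath}<\mu$ give $V-F(\mathbf 0)\le A+\min\{A,\mu\}$. The price ratio is therefore

$$\frac{\mu+V}{\mu+F(\mathbf 0)+A}\le1+\frac{\min\{A,\mu\}}{\mu+A}\le\frac32 .$$

For (b), fix $\mu>1$ and take the instances of Theorem 1(a), whose utilities lie in $[0,1]$. Extend each utility to $\mathbb R$ by its formula. Convolve it with a smooth probability density supported on $[-\zeta,\zeta]$, and add $\zeta(1+x/B)$.

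The new utilities are smooth, convex, positive and strictly increasing on $[0,u_i]$, and they converge uniformly to the old ones as $\zeta\to0$. For small $\zeta$ they are less than $\mu$, so the costs $\bar g_i=1/f_i-1/\mu$ are admissible. The windows grow by at most $\zeta$ on each side, so for small $\zeta$ they remain disjoint.

A solution that does not fund the distinguished candidate has price ratio at least $(\mu+1+\theta)/(\mu+1)-o(1)$ as $\zeta\to0$. This bound tends to $3/2$ as $K\to\infty$ and $\mu\to1$. Every other solution has ratio at least $1$. Lemma 1 gives $\pi\le2/n+6q/n^2$ on all of these families, and (b) follows.

For (c), the allocation of Theorem 2 satisfies $\mu+F(\mathbf x)\ge(1-\epsilon)(\mu+V)$. □

Thus, in the worst case, a planner who consults the firms once gains only $o(1)$ over all-or-nothing subsidies by offering $o(n)$ levels per firm. On the other hand, $O(n/\epsilon)$ levels per firm bring the price within a factor $1/(1-\epsilon)$ of its minimum, whatever the budget.

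## References

[1] N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan, Solving packing integer programs via randomized rounding with alterations, Theory Comput. 8 (2012) 533–565.

[2] D. Dadush, Z.K. Koh, B. Natura, L.A. Végh, An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.

[3] S. Dobzinski, N. Nisan, Mechanisms for multi-unit auctions, J. Artificial Intelligence Res. 37 (2010) 85–98.

[4] M.X. Goemans, S. Gupta, P. Jaillet, Discrete Newton's algorithm for parametric submodular function minimization, in: Proceedings of IPCO, 2017, pp. 212–227.

[5] N. Halman, D. Klabjan, C. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, in: Proceedings of SODA, 2008, pp. 700–709.

[6] R. Levi, G. Perakis, G. Romero, A continuous knapsack problem with separable convex utilities: Approximation algorithms and applications, Oper. Res. Lett. 42 (2014) 367–373.

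[7] T.L. Magnanti, D. Stratila, Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148, 2012.

[8] E. Malaguti, M. Monaci, P. Paronuzzi, U. Pferschy, Integer optimization with penalized fractional values: The knapsack case, European J. Oper. Res. 273 (2019) 874–888.

[9] T. Radzik, Fractional combinatorial optimization, in: D.-Z. Du, P.M. Pardalos (Eds.), Handbook of Combinatorial Optimization, Kluwer, 1998, pp. 429–478.

[10] A. Slavík, V. Švígler, Optimal allocation in combat models with multiple battlefields, arXiv:2610.03336, 2026.

[11] A.C. Yao, Probabilistic computations: Toward a unified measure of complexity, in: Proceedings of FOCS, 1977, pp. 222–227.
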